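# Leaving Out One Factor: A Short Proof That Switch Flips Recover the Hard Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator with hard switches has a discontinuous loss, and automatic differentiation misses its jumps. Gao et al. (2026) add a correction measured by rerunning the simulator with one switch flipped. They prove that the corrected gradient is unbiased under Gaussian threshold noise, and that its noise-free version recovers the jumps along a parameter path. We give a shorter proof of both results under the same hypotheses. Forcing a switch deletes one factor from the probability of a switch history, so unbiasedness is the product rule. The new observation is that, for a narrow threshold band, the noise-free correction is also an exact instance of the product rule. One integration by parts then gives its limit.

## 1 Introduction

Many physical solvers compare their state with thresholds, and the outcome of one comparison changes all later ones. The EventFlip method of Gao et al. (2026) trains such solvers by adding a jump term to the gradient computed with the switches held fixed. Its main theoretical result has two halves. EventFlip-Rand is unbiased for the noise-averaged loss (their Propositions 1 and 2). EventFlip-Hard, which draws no noise, is consistent with the discontinuous loss (their Proposition 3).

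The original proof treats the halves by different methods. The first passes through likelihood-ratio scores and conditional means of downstream losses. The second isolates each threshold crossing, inverts the margin near it, and changes variables in the integral of the update.

We derive both halves from one identity. With or without noise, the mean jump term is a sum of products, each missing one factor. With Gaussian noise, this sum is visibly the output of the product rule. Without noise, the remaining factors are step functions. Since no two relevant margins vanish together, these steps can be replaced by truncated Gaussian distribution functions without changing the sum, and the product rule applies again.

The contributions are the following.

- **One argument for both variants.** We prove Propositions 1–3 of Gao et al., including the full appendix version of Proposition 3, from elementary calculus and probability.
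- **An exact identity.** The noise-free jump term is a loss-weighted sum of derivatives at every sufficiently small width, before any limit is taken.
- **A weaker hypothesis.** The integration by parts does not use transversality, so it also covers tangential crossings and infinite null sets of crossings.

## 2 Related Work

**Gradients through discrete randomness.** The gradient formula for the randomized simulator is classical in substance. Versions appear in smoothed perturbation analysis (Gong and Ho, 1987; Arya et al., 2022), the policy gradient theorem (Sutton et al., 2000), and estimators that sum over one discrete variable (Titsias and Lázaro-Gredilla, 2015; Tokui and Sato, 2016). Differentiating a product of probabilities one factor at a time underlies Russo's formula (Russo, 1981) and measure-valued differentiation (Heidergott and Vázquez-Abad, 2008). Deleting a factor to describe a forced variable is the truncated factorization of causal inference (Pearl, 2009). Our proof of unbiasedness combines these known ideas. We write it in a form that remains valid at zero noise.

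**Smoothed branches and isolated discontinuities.** Petersen et al. (2021) and Khajwal et al. (2023) replace branch indicators by smooth weights, and Kreikemeyer and Andelfinger (2023) expand a smoothed program over its execution paths. Lee et al. (2018) use the fact that only two regions meet at almost every boundary point. The differentiation rules of Yang et al. (2022) assume a single discontinuity in a small neighborhood.

**EventFlip.** The estimators, the three propositions, the crossing conditions and the expansion over histories are taken from Gao et al. (2026). Theirs is the only earlier proof of Proposition 3 that we know. We keep their description of the hard trajectory near a crossing, derive it more briefly, and replace their analysis of the integrated update.

## 3 Method

This section states the results and the key identity. Appendix A contains the complete proofs.

### 3.1 Problem Formulation

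Fix a training window with $N$ switch evaluations, called *events*, in temporal order. Prescribing a *history* $\beta\in\{0,1\}^N$ determines the window loss $L_\beta(\theta)$ and the margins $m_{\beta,e}(\theta)$. The margin $m_{\beta,e}$ depends on $\beta$ only through $\beta_1,\dots,\beta_{e-1}$. As in Gao et al., these finitely many functions are assumed to be $C^1$ on an open parameter set $\Theta$.

Given thresholds $z\in\mathbb R^N$, the *run* $b$ is defined successively by
$$b_e=\mathbf 1[m_{b,e}\ge z_e].$$
For $a\in\{0,1\}$, the *continuation* $b^{e,a}$ follows the same rule with the same thresholds, except that event $e$ is forced to $a$.

Write $m_e$, $\nabla m_e$ and $g_{\rm path}$ for $m_{\beta,e}$, $\nabla m_{\beta,e}$ and $\nabla L_\beta$ evaluated at $\beta=b$. The *flip loss difference* and the *jump term* with kernel $k$ are
$$\Delta_e=L_{b^{e,1}}-L_{b^{e,0}},\qquad S[k]=\sum_{e=1}^N k(m_e)\,\Delta_e\,\nabla m_e. \tag{1}$$
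Losses incurred before event $e$ cancel in $\Delta_e$. An event is *eligible* if its two values lead to different state updates, so ineligible events have $\Delta_e=0$.

The *hard run* has $z=0$. Its quantities carry a superscript $h$, and $J_{\rm hard}=L_{b^h}$. The *randomized run* has $z=\sigma\xi$, where $\sigma>0$ and the $\xi_e$ are independent standard normals. Its mean loss is $J_\sigma=\mathbb E L_b$.

### 3.2 The Randomized Update

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\kappa_\sigma(u)=\phi(u/\sigma)/\sigma$. The *advantage* of event $e$ is $\mathcal A_e=\mathbb E[\Delta_e\mid b_1,\dots,b_{e-1}]$.

**Proposition 1 (Gradient formula).** For every $\sigma>0$, the function $J_\sigma$ is $C^1$ on $\Theta$, and
$$\nabla J_\sigma=\mathbb E\bigl[g_{\rm path}+S[\kappa_\sigma]\bigr]=\mathbb E\Bigl[g_{\rm path}+\sum_e\mathcal A_e\,\kappa_\sigma(m_e)\nabla m_e\Bigr]. \tag{2}$$

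EventFlip-Rand samples the terms $v_e=\kappa_\sigma(m_e)\Delta_e\nabla m_e$. Given $\xi$, it draws events $e_{(1)},\dots,e_{(M)}$ from a distribution $\pi$ computed from the run, and returns
$$\widehat g_\sigma=g_{\rm path}+\frac1M\sum_{j=1}^M\frac{v_{e_{(j)}}}{\pi_{e_{(j)}}}.$$
The sum is omitted if no event is eligible.

**Proposition 2 (Unbiasedness).** If $\pi_e>0$ for all eligible events, then $\mathbb E\,\widehat g_\sigma=\nabla J_\sigma$ for every $M\ge1$.

### 3.3 The Noise-Free Update

Fix a cutoff $\tau>0$, and define the band kernel and its mass by
$$k_\sigma(u)=\kappa_\sigma(u)\,\mathbf 1[|u|<\tau\sigma],\qquad c=\int k_\sigma=2\Phi(\tau)-1.$$
The expected update of EventFlip-Hard is $g_{\rm hard,band}=g^h_{\rm path}+S^h[k_\sigma]$.

Let $\theta:[0,1]\to\Theta$ be a $C^1$ path. Dots denote derivatives in $t$, and $[f]_0^1=f(\theta(1))-f(\theta(0))$. A *crossing time* is a time at which some margin of the hard run vanishes. The crossing conditions at such a time are:

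- **(C1)** The margin $m_e^h$ vanishes for exactly one event $e$.
- **(C2)** The crossing is transversal: $\nabla m_e^h\cdot\dot\theta\ne0$.
- **(C3)** On both hard continuations of $e$, all margins other than that of $e$ are nonzero.

**Proposition 3 (Consistency with the hard loss).** Suppose that $0$ and $1$ are not crossing times.

(a) As $\sigma\to0$, we have $\int_0^1\nabla J_\sigma\cdot\dot\theta\,dt\to[J_{\rm hard}]_0^1$.

(b) Suppose also that (C1)–(C3) hold at all crossing times. Then there are finitely many such times $t_1,\dots,t_r$. Let $e_j$ be the event at $t_j$, and evaluate $\omega_j=\operatorname{sign}(\nabla m^h_{e_j}\cdot\dot\theta)$ and $\Delta^h_{e_j}$ at that time. Between crossing times, $J_{\rm hard}(\theta(t))$ is $C^1$ with derivative $g^h_{\rm path}\cdot\dot\theta$. Its jump at $t_j$ is $\omega_j\Delta^h_{e_j}$, and
$$[J_{\rm hard}]_0^1=\int_0^1g^h_{\rm path}\cdot\dot\theta\,dt+\sum_{j=1}^r\omega_j\Delta^h_{e_j}, \tag{3}$$
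$$\lim_{\sigma\to0}\int_0^1g_{\rm hard,band}\cdot\dot\theta\,dt=\int_0^1g^h_{\rm path}\cdot\dot\theta\,dt+c\sum_{j=1}^r\omega_j\Delta^h_{e_j}. \tag{4}$$

The key to Eq. (4) is Lemma A.3. It says that, for small $\sigma$ and almost every $t$,
$$S^h[k_\sigma]\cdot\dot\theta=c\sum_\beta L_\beta\,\dot Q_\beta, \tag{5}$$
where $Q_\beta$ is the probability of history $\beta$ under independent thresholds of density $k_\sigma/c$. Integration by parts moves the derivative onto $L_\beta$, after which the integrand is bounded uniformly in $\sigma$.

## 4 Mechanism Analysis

**Steps removed.** The table compares our proof with Appendix A of Gao et al.

| Claim | Original argument | Present argument |
|---|---|---|
| Gradient formula | Logarithmic scores, conditional downstream losses, cancellation of the earlier loss, coupling of the continuations | Lemma A.1 and the product rule |
| $J_\sigma\to J_{\rm hard}$ | Union bound and Gaussian tail bound | Lemma A.2 |
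| Local form of the hard history | Induction over events, with a separate argument at crossings | Lemma A.2 again |
| Limit of the integrated update | Disjoint crossing neighborhoods, margin bounds on and off them, inversion of each margin, change of variables, uniform limit | Eq. (5) and one integration by parts |

**Transversality.** We use (C2) only to enumerate the jumps. If it is replaced by the assumption that the crossing times have measure zero, Eq. (A.3) still gives
$$\lim_{\sigma\to0}\int_0^1g_{\rm hard,band}\cdot\dot\theta\,dt=c\,[J_{\rm hard}]_0^1+(1-c)\int_0^1g^h_{\rm path}\cdot\dot\theta\,dt.$$

**Simultaneous crossings.** Some restriction on ties is necessary. Take three events, each with margin $\theta\in\mathbb R$, and let $L_\beta=\beta_1\beta_2\beta_3$. Then $S^h[k_\sigma]=3k_\sigma(\theta)\mathbf 1[\theta\ge0]$. As $\theta$ goes from $-1$ to $1$, the hard loss rises by $1$, but the integrated update tends to $3c/2$ instead of $c$.

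## 5 Discussion and Conclusion

Both guarantees of EventFlip come from the product rule for history probabilities. Along a path satisfying the crossing conditions, and for a narrow band, the noise-free jump term equals $c$ times the mean jump term of a simulator with truncated Gaussian thresholds. The factor $2\Phi(\tau)-1$ is the normalizing constant of that truncation. The admissible width depends on the path, so this argument does not settle the question, raised by Gao et al., of whether training with EventFlip-Hard converges.

## References

- G. Arya, M. Schauer, F. Schäfer and C. Rackauckas. Automatic differentiation of programs with discrete randomness. *NeurIPS*, 2022.
- T. Gao, R. Feng, H. Wen, T. Wu, L. Qu, X. Huang and R. Shu. Flipping the coins: Training physical simulators through hard switches. arXiv:2611.33716, 2026.
- W.-B. Gong and Y.-C. Ho. Smoothed (conditional) perturbation analysis of discrete event dynamical systems. *IEEE Trans. Automatic Control* 32, 1987.
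- B. Heidergott and F. Vázquez-Abad. Measure-valued differentiation for Markov chains. *J. Optim. Theory Appl.* 136, 2008.
- B. Khajwal, C.-H. L. Ong and D. Wagner. Fast and correct gradient-based optimisation for probabilistic programming via smoothing. arXiv:2301.03415, 2023.
- J. N. Kreikemeyer and P. Andelfinger. Smoothing methods for automatic differentiation across conditional branches. *IEEE Access* 11, 2023.
- W. Lee, H. Yu and H. Yang. Reparameterization gradient for non-differentiable models. *NeurIPS*, 2018.
- J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.
- F. Petersen, C. Borgelt, H. Kuehne and O. Deussen. Learning with algorithmic supervision via continuous relaxations. arXiv:2110.05651, 2021.
- L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* 56, 1981.
- R. S. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NIPS 12*, 2000.
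- M. Titsias and M. Lázaro-Gredilla. Local expectation gradients for black box variational inference. *NIPS*, 2015.
- S. Tokui and I. Sato. Reparameterization trick for discrete variables. arXiv:1611.01239, 2016.
- Y. Yang, C. Barnes, A. Adams and A. Finkelstein. Aδ: Autodiff for discontinuous programs – applied to shaders. *ACM SIGGRAPH*, 2022.

## Appendix A. Theory

Define the *signed margins*
$$x_{\beta,e}=(2\beta_e-1)\,m_{\beta,e},\qquad x_\beta=(x_{\beta,1},\dots,x_{\beta,N}).$$
The hard rule agrees with $\beta_e$ when $x_{\beta,e}>0$ and disagrees with it when $x_{\beta,e}<0$.

### A.1 Forced switches and the product rule

**Lemma A.1 (Leaving out one factor).** Let the thresholds $z_e$ be independent, possibly constant, and put $p_{\beta,e}=\Pr(\mathbf 1[m_{\beta,e}\ge z_e]=\beta_e)$. Then $\Pr(b=\beta)=\prod_ep_{\beta,e}$, and for every even function $k$,
$$\mathbb E\,S[k]=\sum_\beta L_\beta\sum_e k(x_{\beta,e})\,\nabla x_{\beta,e}\prod_{i\ne e}p_{\beta,i}. \tag{A.1}$$

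*Proof.* The run equals $\beta$ exactly when the $N$ independent conditions $\mathbf 1[m_{\beta,i}\ge z_i]=\beta_i$ all hold. Forcing event $e$ to $\beta_e$ removes the $e$-th condition. Since $b^{e,a}$ and $b$ agree before $e$, they have the same margin function at $e$. Hence
$$\mathbb E\bigl[L_{b^{e,a}}\,k(m_e)\nabla m_e\bigr]=\sum_{\beta:\,\beta_e=a}L_\beta\,k(m_{\beta,e})\nabla m_{\beta,e}\prod_{i\ne e}p_{\beta,i}.$$
Subtract the case $a=0$ from the case $a=1$, and sum over $e$. ∎

*Proof of Proposition 1.* Gaussian thresholds give $p_{\beta,e}=\Phi(x_{\beta,e}/\sigma)$, so
$$J_\sigma=\sum_\beta L_\beta\prod_e\Phi(x_{\beta,e}/\sigma). \tag{A.2}$$
This finite sum is $C^1$. Differentiating the factors $L_\beta$ gives $\mathbb E\,g_{\rm path}$, and differentiating the other factors gives the right side of Eq. (A.1) with $k=\kappa_\sigma$. This proves the first equality in Eq. (2). The second holds because $m_e$ and $\nabla m_e$ are functions of $b_1,\dots,b_{e-1}$. ∎

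*Proof of Proposition 2.* Given $\xi$, each term $v_{e_{(j)}}/\pi_{e_{(j)}}$ has mean $\sum_{e:\pi_e>0}v_e=S[\kappa_\sigma]$, since ineligible events contribute zero. Its conditional mean norm is at most $\sum_e\|v_e\|$, which is bounded because there are finitely many histories. We may therefore average over $\xi$ and apply Eq. (2). ∎

### A.2 Signed margins and the hard update

**Lemma A.2 (Signs).**

(i) At a noncrossing time, all coordinates of $x_{b^h}$ are positive.

(ii) At a crossing time satisfying (C1) and (C3), with event $e$, both hard continuations $\gamma$ have $x_{\gamma,e}=0$ and all other coordinates positive.

In either case, $x_\beta$ has a negative coordinate for every remaining history $\beta$.

*Proof.* An event that follows the hard rule with nonzero margin has positive signed margin, which gives (i) and (ii). For a remaining history $\beta$, let $\gamma$ be $b^h$ in case (i), and the continuation with $\gamma_e=\beta_e$ in case (ii). At the first index $i$ where $\beta$ and $\gamma$ differ, their margins coincide. Since $i\ne e$ in case (ii), we get $x_{\beta,i}=-x_{\gamma,i}<0$. ∎

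Put $\varepsilon=\tau\sigma$ and
$$F(u)=\frac1c\int_{-\infty}^uk_\sigma,\qquad Q_\beta=\prod_eF(x_{\beta,e}).$$
The function $F$ is Lipschitz with values in $[0,1]$. It equals $0$ for $u\le-\varepsilon$ and $1$ for $u\ge\varepsilon$.

**Lemma A.3 (Exact derivative).** If (C1) and (C3) hold at all crossing times, then for all sufficiently small $\sigma$, Eq. (5) holds for almost every $t$.

*Proof.* Let $K$ be the closed set of points in $[0,\infty)^N$ with at least two zero coordinates. By Lemma A.2, the finitely many compact curves $t\mapsto x_\beta(\theta(t))$ avoid $K$. Take $\sigma$ so small that none comes within $\varepsilon$ of $K$ in the maximum norm.

Apply Eq. (A.1) with $z=0$ and $k=k_\sigma$. Only terms with $|x_{\beta,e}|<\varepsilon$ contribute, and for these we claim that
$$\prod_{i\ne e}p_{\beta,i}=\prod_{i\ne e}F(x_{\beta,i}).$$
If some $x_{\beta,i}\le-\varepsilon$, both products are $0$. Otherwise all coordinates exceed $-\varepsilon$, and a second coordinate below $\varepsilon$ would put $x_\beta$ within $\varepsilon$ of $K$. So $x_{\beta,i}\ge\varepsilon$ for all $i\ne e$, and both products are $1$. Consequently,
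$$S^h[k_\sigma]\cdot\dot\theta=\sum_\beta L_\beta\sum_e k_\sigma(x_{\beta,e})\,\dot x_{\beta,e}\prod_{i\ne e}F(x_{\beta,i}).$$

By the product rule, the inner sum is $c\,\dot Q_\beta$ almost everywhere. The two corners of $F$ cause no difficulty. For a $C^1$ function $x(t)$, the identity $c\,\frac{d}{dt}F(x)=k_\sigma(x)\dot x$ holds where $|x|\ne\varepsilon$, and also where $\dot x=0$ because $F$ is Lipschitz. The remaining times are isolated from one another, hence countable. ∎

*Proof of Proposition 3.* By Lemma A.2, at each noncrossing time both $\prod_e\Phi(x_{\beta,e}/\sigma)$ and $Q_\beta$ tend to $\mathbf 1[\beta=b^h]$ as $\sigma\to0$.

*Part (a).* The integral equals $[J_\sigma]_0^1$, which tends to $[J_{\rm hard}]_0^1$ by Eq. (A.2).

*Part (b), the jumps.* The strict inequalities of Lemma A.2 persist at nearby times, and a history with a negative signed margin cannot be the hard run. Thus near a noncrossing time, the hard run is constant and there is no crossing.

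Near a crossing time $t^*$, the hard run is one of the two continuations at $t^*$, and only their common margin at $e$ can vanish. By (C2), that margin has the sign of $\omega(t-t^*)$, where $\omega$ is the sign of its derivative at $t^*$. This sign selects the continuation. So $t^*$ is an isolated crossing time, and the loss jumps there by $\omega\Delta_e^h$.

The crossing times therefore form a closed discrete subset of $[0,1]$, which is finite. Between them $J_{\rm hard}=L_\beta$ for a fixed $\beta$, and the fundamental theorem of calculus gives Eq. (3).

*Part (b), the update.* Integrate Eq. (5) by parts, which is valid because $Q_\beta$ is Lipschitz in $t$. The crossing times have measure zero and exclude the endpoints, so bounded convergence gives
$$
\begin{aligned}
\int_0^1S^h[k_\sigma]\cdot\dot\theta\,dt
&=c\sum_\beta\Bigl([L_\beta Q_\beta]_0^1-\int_0^1\dot L_\beta\,Q_\beta\,dt\Bigr)\\
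&\xrightarrow[\sigma\to0]{}\;c\,\Bigl([J_{\rm hard}]_0^1-\int_0^1g^h_{\rm path}\cdot\dot\theta\,dt\Bigr).
\end{aligned}
\tag{A.3}
$$
By Eq. (3), the limit is $c\sum_j\omega_j\Delta^h_{e_j}$. Adding $\int_0^1g^h_{\rm path}\cdot\dot\theta\,dt$ proves Eq. (4). ∎
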